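# A Short Proof of the Per-Iteration Complexity for the Wasserstein Ball Center

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein Ball Center (WBC) of $N$ distributions minimizes the largest Wasserstein distance to them. For a center on $m$ fixed points and inputs with $M$ support points in total, Wang, Li, Yang and Ding (2025) proved that one interior point iteration can be performed with $O(m^2M+Nm^3+N^2m^2+N^3)$ flops and $O(mM+Nm^2+N^2)$ memory. We give a short, self-contained proof. We subtract the constraints of consecutive distributions from each other and then apply ordinary Gaussian elimination, in which every pivot row has at most $2m+1$ nonzero entries. The argument needs no matrix inversion identity and leaves the iterates unchanged. It also removes the terms $N^2m^2$, $N^3$ and $N^2$ from the bounds.

## 1. Introduction

A family of distributions $\mu_1,\dots,\mu_N$ is often summarized by its Wasserstein barycenter, which minimizes an average transport cost. An average can be small while one input is served poorly. For this reason Wang et al. (2025) introduced the **Wasserstein Ball Center (WBC)**, a solution of

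$$\min_{\mu}\ \max_{1\le t\le N} W_p(\mu,\mu_t). \tag{1}$$

Suppose that $\mu_t$ has $m_t$ support points and that $\mu$ is restricted to $m$ given points. Then (1) is a linear program (LP), which can be solved by an interior point method (IPM). Put $M=\sum_{t=1}^N m_t$. The main result of Wang et al. (2025, Theorem 3.2) is that one iteration can be carried out with

$$O(m^2M+Nm^3+N^2m^2+N^3)\ \text{flops},\qquad O(mM+Nm^2+N^2)\ \text{doubles of memory}. \tag{2}$$

### 1.1. Our Main Contributions

We prove (2), for the same LP and the same search directions, from one observation:

*The constraints that couple the inputs say only that $N+1$ vectors $\boldsymbol v_0,\dots,\boldsymbol v_N\in\mathbb R^m$ are equal. If we compare each vector with its predecessor instead of with $\boldsymbol v_0$, then each input interacts only with its two neighbors.*

The normal equation has $n=M+1+Nm$ unknowns. After this change, each unknown is eliminated with $O(m^2)$ flops and $O(m)$ storage. Multiplying by $n$ gives bounds that are at least as strong as (2) for all parameter values.

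The original proof computes a $4\times4$ block form of the normal matrix and applies four block transformations. It also establishes definiteness of auxiliary matrices by diagonal dominance, and derives an inverse formula from the Woodbury identity and Kronecker products. None of these steps appears below. The only outside fact we use is that Gaussian elimination on a positive definite matrix meets no zero pivot.

### 1.2. Related works

**Wasserstein barycenter.** The proof of Wang et al. (2025) extends that of Ge et al. (2019), who obtained $O(m^2M+Nm^3)$ flops per iteration for the barycenter LP by a low-rank correction. From these two papers we keep the choice of redundant rows and the idea of eliminating the column-sum constraints first. Equating consecutive marginals is a known way to write the barycenter LP; see Lin et al. (2020, Eq. (3)). Here we apply that device inside the linear solver, and extend it to the minmax constraints by treating the center and the radius as one more input.

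**Dense columns in IPM.** The WBC program has the shape of a two-stage stochastic LP, for which there are two classical techniques.

The first is the low-rank approach of Birge & Qi (1988). It can be adapted to give a cost linear in $N$ for WBC too, so we regard the sharper bound as a by-product. That route factors each block separately, with an inner elimination to avoid a cost of $m_t^3$. It then builds and factors coupling systems for the shared variables and their normalization, and recombines the results by the Woodbury identity. Our proof has one matrix and one elimination loop.

The second technique splits the dense columns (Lustig et al., 1991; Vanderbei, 1991). The staircase formulation of Lustig et al. is the closest in spirit to ours. Splitting adds variables and constraints, whereas we need neither, because the shared variables enter all $N$ blocks with the same coefficients.

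**Sparse elimination.** Making an LP sparser by row operations is a standard presolve idea (Gondzio, 1997). Part (b) of Lemma 3.4 below is the defining property of a perfect elimination ordering (Rose, 1970). No theorem from the works in this subsection is used in our proof.

## 2. Preliminaries

**Some notations.** We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for an all-one vector, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Input $t$ has the probability vector $\boldsymbol a^{(t)}\in\mathbb R^{m_t}$. Since each $m_t\ge1$, we have $N\le M$. The unknown center has the probability vector $\boldsymbol w\in\mathbb R^m$. The given matrix $D^{(t)}\in\mathbb R^{m\times m_t}$ holds the $p$-th powers of the distances between the two supports, so that

$$W_p^p(\mu,\mu_t)=\min\big\{\langle D^{(t)},\Pi\rangle:\ \Pi\ge0,\ \Pi\mathbf 1=\boldsymbol w,\ \Pi^\top\mathbf 1=\boldsymbol a^{(t)}\big\}.$$

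As in (2), we count arithmetic operations and stored numbers, and we disregard rounding.

## 3. Our Proof for WBC

Section 3.1 rewrites the LP in a uniform notation. Section 3.2 recalls why an iteration reduces to the normal equation, and Section 3.3 solves that equation.

### 3.1. From Minmax to a Uniform LP

The LP of Wang et al. (2025) minimizes $\gamma$ over the nonnegative variables $\boldsymbol x=(\Pi^{(1)},\dots,\Pi^{(N)},\boldsymbol w,\gamma_1,\dots,\gamma_N,\gamma)$. Its constraints are $\mathbf 1^\top\boldsymbol w=1$ and, for every $t\in[N]$,

$$(\Pi^{(t)})^\top\mathbf 1=\boldsymbol a^{(t)},\qquad (\Pi^{(t)}\mathbf 1)_i-w_i=0\ \ (2\le i\le m),\qquad \langle D^{(t)},\Pi^{(t)}\rangle+\gamma_t-\gamma=0. \tag{3}$$

The equation for $i=1$ is omitted. It follows from the others, since $\Pi^{(t)}\mathbf 1$ and $\boldsymbol w$ both have total mass one. Following their notation, we call the constraint matrix $\bar A$. By (3), it has $n=M+1+Nm$ rows, $O(mM)$ columns and $O(mM)$ nonzero entries.

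**The center as input $0$.** Set

$$m_0=1,\qquad \Pi^{(0)}=\boldsymbol w,\qquad D^{(0)}=0,\qquad \gamma_0=\gamma .$$

For $0\le t\le N$, call the variables $(\Pi^{(t)},\gamma_t)$ **block $t$**, and define two linear functions of this block:

$$\boldsymbol u_t=(\Pi^{(t)})^\top\mathbf 1\in\mathbb R^{m_t},\qquad 
\boldsymbol v_t=\Big(\langle D^{(t)},\Pi^{(t)}\rangle+\gamma_t,\ (\Pi^{(t)}\mathbf 1)_2,\ \dots,\ (\Pi^{(t)}\mathbf 1)_m\Big)\in\mathbb R^m .$$

With the rows of $\bar A$ listed in a suitable order, which we fix from now on,

$$\bar A\boldsymbol x=(\boldsymbol u_0,\dots,\boldsymbol u_N;\ \boldsymbol v_1-\boldsymbol v_0,\ \boldsymbol v_2-\boldsymbol v_0,\ \dots,\ \boldsymbol v_N-\boldsymbol v_0). \tag{4}$$

**Proposition 3.1.** *The rows of $\bar A$ are linearly independent.*

*Proof.* With real variables, each pair $(\boldsymbol u_t,\boldsymbol v_t)$ can be given any prescribed value. First choose rows $2,\dots,m$ of $\Pi^{(t)}$ with the required sums. Then choose its first row to obtain the column sums $\boldsymbol u_t$, and finally choose $\gamma_t$ to obtain the first entry of $\boldsymbol v_t$. The blocks are disjoint, so taking $\boldsymbol v_0=\mathbf 0$ shows that the map (4) is onto. □

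### 3.2. From an IPM Iteration to the Normal Equation

We recall the standard reduction (Wright, 1997). Let $(\boldsymbol x,\boldsymbol y,\boldsymbol s)$ be the current primal-dual point, with $\boldsymbol x,\boldsymbol s>0$. Put $X=\mathrm{diag}(\boldsymbol x)$, $S=\mathrm{diag}(\boldsymbol s)$ and $R=S^{-1}X$. The predictor and the corrector each solve one system of the form

$$\bar A\Delta\boldsymbol x=\boldsymbol r_1,\qquad \bar A^\top\Delta\boldsymbol y+\Delta\boldsymbol s=\boldsymbol r_2,\qquad S\Delta\boldsymbol x+X\Delta\boldsymbol s=\boldsymbol r_3 .$$

The last two equations give $\Delta\boldsymbol s=\boldsymbol r_2-\bar A^\top\Delta\boldsymbol y$ and $\Delta\boldsymbol x=S^{-1}\boldsymbol r_3-R\Delta\boldsymbol s$. The first then becomes the **normal equation**

$$(\bar AR\bar A^\top)\Delta\boldsymbol y=\boldsymbol f,\qquad\text{where }\boldsymbol f=\boldsymbol r_1+\bar A(R\boldsymbol r_2-S^{-1}\boldsymbol r_3). \tag{5}$$

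The rest of the iteration forms the right-hand sides, recovers $\Delta\boldsymbol s$ and $\Delta\boldsymbol x$, finds the step lengths and updates the point. This takes a constant number of vector operations and products with $\bar A$ or $\bar A^\top$. Apart from solving (5) twice, an iteration therefore needs $O(mM)$ flops and memory.

### 3.3. Solving the Normal Equation (5) by Plain Elimination

**Theorem 3.2.** *For every diagonal $R$ with positive diagonal entries and every $\boldsymbol f$, Eq. (5) can be solved with $O(m^2M+Nm^3)$ flops and $O(mM+Nm^2)$ memory. The same bounds hold for a whole IPM iteration. In particular, (2) holds.*

*Remark* 3.3. The variable $\gamma$ occurs in $N$ rows of $\bar A$, so $\bar AR\bar A^\top$ has a dense $N\times N$ principal submatrix. Updating, inverting and storing this submatrix is what produces the terms $N^2m^2$, $N^3$ and $N^2$ in the original proof. After Step 1 below, $\gamma$ occurs in a single row.

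**Roadmap of the proof.** Step 1 replaces (5) by an equivalent system. Step 2 locates the nonzero entries of that system, and Step 3 counts the cost of eliminating it.

**Step 1: subtracting consecutive constraints.** Let $T$ be the $n\times n$ matrix that acts by

$$T(\boldsymbol h;\ \boldsymbol h_1,\boldsymbol h_2,\dots,\boldsymbol h_N)=(\boldsymbol h;\ \boldsymbol h_1,\ \boldsymbol h_2-\boldsymbol h_1,\ \dots,\ \boldsymbol h_N-\boldsymbol h_{N-1}),$$

where $\boldsymbol h\in\mathbb R^{M+1}$ and $\boldsymbol h_t\in\mathbb R^m$. It is unit lower triangular, and applying $T$ or $T^\top$ takes $O(n)$ flops. By (4), the matrix $B=T\bar A$ satisfies

$$B\boldsymbol x=(\boldsymbol u_0,\dots,\boldsymbol u_N;\ \boldsymbol v_1-\boldsymbol v_0,\ \boldsymbol v_2-\boldsymbol v_1,\ \dots,\ \boldsymbol v_N-\boldsymbol v_{N-1}). \tag{6}$$

The matrix $K=BRB^\top=T(\bar AR\bar A^\top)T^\top$ is positive definite by Proposition 3.1. If $K\boldsymbol z=T\boldsymbol f$, then $\Delta\boldsymbol y=T^\top\boldsymbol z$ solves (5).

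**Step 2: locating the nonzero entries.** Number the rows of $B$ by $1,\dots,n$ in the order of (6). Let $U_t$ be the set of indices of the rows $\boldsymbol u_t$, and let $L_t$ be the set of the $m$ indices of the rows $\boldsymbol v_t-\boldsymbol v_{t-1}$. Put $L_0=L_{N+1}=\emptyset$. For $k\in U_t\cup L_t$, define the **window**

$$J(k)=\{\,j\in L_t\cup L_{t+1}:\ j>k\,\},\qquad\text{so that } |J(k)|\le 2m .$$

**Lemma 3.4.** *(a) If $k<j$ and $K_{kj}\ne0$, then $j\in J(k)$. (b) If $i<j$ both lie in $J(k)$, then $j\in J(i)$.*

*Proof.* Let $k\in U_t\cup L_t$.

(a) Since $R$ is diagonal, rows $k$ and $j$ of $B$ must share a variable. The column-sum rows come first, and no two of them share a variable. Hence $j\in L_{t'}$ for some $t'$, and row $j$ involves only blocks $t'-1$ and $t'$. If $k\in U_t$, then row $k$ involves only block $t$, so $t'\in\{t,t+1\}$. If $k\in L_t$, then row $k$ involves only blocks $t-1$ and $t$, so $t'\le t+1$, while $j>k$ gives $t'\ge t$.

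(b) If $i\in L_t$, then $J(i)$ contains all later indices in $L_t\cup L_{t+1}$, including $j$. Otherwise $i\in L_{t+1}$. Then $j>i$ forces $j\in L_{t+1}$, and again $j\in J(i)$. □

**Step 3: eliminating and counting.** Store only the entries $K_{kj}$ with $j\in\{k\}\cup J(k)$. This takes at most $n(2m+1)$ cells and, by Lemma 3.4(a), covers all nonzero entries on or above the diagonal.

A variable of block $t$ occurs in at most one coordinate of $\boldsymbol u_t$ and at most two coordinates of $\boldsymbol v_t$. By (6), each column $B_{\cdot\ell}$ thus has at most five nonzero entries. So $K=\sum_\ell R_{\ell\ell}B_{\cdot\ell}B_{\cdot\ell}^\top$ can be accumulated in these cells with $O(mM)$ flops.

Now apply Gaussian elimination to $K\boldsymbol z=T\boldsymbol f$ in the order $k=1,\dots,n$. The pivots are ratios of consecutive leading principal minors of $K$, so they are positive. The part not yet eliminated stays symmetric, and pivot $k$ updates it by

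$$K_{ij}\leftarrow K_{ij}-K_{ki}K_{kj}/K_{kk}\qquad(k<i\le j). \tag{7}$$

Suppose that all unstored entries above the diagonal are zero before pivot $k$. Then (7) changes $K_{ij}$ only if $i,j\in J(k)$, and such an entry is stored, either because $i=j$ or by Lemma 3.4(b). By induction, the unstored entries above the diagonal remain zero throughout.

Each pivot therefore costs $O(m^2)$ flops. Updating the right-hand side and substituting back cost $O(m)$ flops per row. Since $mM\le nm$, the totals are

$$O(nm^2)=O(m^2M+Nm^3)\ \text{flops},\qquad O(nm)=O(mM+Nm^2)\ \text{memory}.$$

Together with Section 3.2, this proves Theorem 3.2. □

The resulting solver is listed in full as Algorithm 1.

---

**Algorithm 1** Elimination for the normal equation (5)

**Input:** $R$ and $\boldsymbol f$.

1. Set $\boldsymbol g\leftarrow T\boldsymbol f$, and form the stored entries of $K=BRB^\top$.
2. For $k=1,\dots,n$ and each $i\in J(k)$:
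   - set $\lambda\leftarrow K_{ki}/K_{kk}$ and $g_i\leftarrow g_i-\lambda g_k$;
   - for each $j\in J(k)$ with $j\ge i$, set $K_{ij}\leftarrow K_{ij}-\lambda K_{kj}$.
3. For $k=n,\dots,1$, set $z_k\leftarrow\big(g_k-\sum_{j\in J(k)}K_{kj}z_j\big)/K_{kk}$.

**Return:** $\Delta\boldsymbol y=T^\top\boldsymbol z$.

---

## 4. Conclusion

The per-iteration bound for WBC follows from subtracting consecutive constraints and counting nonzero entries in Gaussian elimination. The cost obtained is linear in $N$ and equals the $O(m^2M+Nm^3)$ bound of Ge et al. (2019) for the ordinary barycenter. Like the original theorem, the result concerns the cost of one iteration. We have not studied the floating-point behavior or the practical running time of Algorithm 1.
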